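\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, url, amsthm}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\Ea{\mathcal{E}_{\rm ave}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{corollary}{\indent Corollary}
\begin{document}

\title{On Smoothed (Non)Supermodularity of Average Control Energy: A Threshold at $\sqrt n$ Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average control energy is known not to be a supermodular function of the set of actuated variables. We determine how much of this failure survives when an arbitrary $n\times n$ system with a fixed stability margin is perturbed by polynomially small Gaussian noise. With high probability the energy becomes exactly supermodular on all sets of up to order $\sqrt{n/\log n}$ variables, while for some symmetric systems supermodularity still fails on sets of order $\sqrt n$. The positive result follows from an estimate that holds for all actuator sets at once. There is a number $L$ such that every set of $k$ variables needs energy $e^{L/k}$, and no $k$ inputs do better, up to a factor polynomial in $n/k$ and the inverse noise level.
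\end{abstract}

\section{Introduction}

The subject of this paper is actuator selection for the linear system $\dot x=Ax$. We pick a set $S$ of variables, attach an input to each, and obtain
\begin{eqnarray*}
\dot x_i & = & \textstyle\sum_{j} a_{ij}x_j+u_i, \qquad i\in S,\\
\dot x_i & = & \textstyle\sum_{j} a_{ij}x_j, \qquad\qquad i\notin S.
\end{eqnarray*}
We would like $S$ to be small, and also to have small {\em average control energy}, which is the mean energy needed to reach a random unit vector from the origin.

Greedy methods for this problem are motivated by supermodularity, the property that actuators have diminishing returns. The analogous property of the controllable subspace gives an $O(\log n)$ approximation when the goal is controllability alone \cite{mincont}. Supermodularity of the energy was asserted in \cite{scl,trpj} and refuted by Olshevsky \cite{ols}, who ended by asking what an efficient algorithm can guarantee under an energy constraint. Later work bounded the departure from supermodularity in terms of extreme Gramian eigenvalues \cite{sk}. Such bounds deteriorate when the Gramian is ill conditioned, which is the usual situation with few actuators.

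Our aim is to find out whether diminishing returns fail only for finely tuned systems. We use smoothed analysis \cite{st}: the system matrix is an arbitrary stable matrix plus a small Gaussian perturbation. The answer depends on the number of actuators. For a fixed stability margin and polynomially small noise, we prove the following.
\begin{itemize}
\item For every starting matrix, with high probability the energy is supermodular on all sets of size at most $c\sqrt{n/\log n}$ (Theorem \ref{pos}).
\item For some symmetric starting matrices, with high probability it is not supermodular on sets of size $C\sqrt n$ (Theorem \ref{neg}).
\item At all sizes, the logarithm of the energy is within $O(\log n)$ of the supermodular function $L/|S|$, where $L$ depends only on the system (Theorem \ref{law}). For superpolynomial energy budgets, this answers the question of \cite{ols} in the smoothed setting: the least number of actuators can be found up to a factor $1+o(1)$, plus one (Corollary \ref{approx}).
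\end{itemize}

Theorem \ref{law} has several antecedents. Lower bounds on the energy that grow exponentially in $n/|S|$ were proved under spectral assumptions in \cite{pzb,cap}. Yan et al.\ \cite{yan} predicted this scaling for undirected networks and tested it numerically, and growth exponents for large networks are studied in \cite{bz}. Controllability of random systems is treated in \cite{ot}. Estimates for block Krylov matrices \cite{pv,nie,cemmr} concern one random starting block and do not identify the constant in the exponent. Theorem \ref{law} has matching upper and lower exponents and covers every actuator set simultaneously. It needs neither symmetry nor well-conditioned eigenvectors, and its error depends on $n$ only through $n/|S|$.

Section \ref{sec:def} collects definitions. Section \ref{sec:law} proves the estimate for all sets, Section \ref{sec:thr} locates the threshold for supermodularity, and Section \ref{sec:concl} lists what remains open.

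\subsection{Notation}
We write $M'$ and $M^*$ for the transpose and conjugate transpose, $\|M\|$ for the spectral norm, and $s_{\min}(M)$ for the least singular value. The Euclidean norm is $|\cdot|$, the standard basis vectors are $e_i$, and $z-A$ means $zI-A$. The orthogonal projection onto a subspace $\Xi$ is $\Pi_\Xi$. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume $n\ge3$.

\section{Basic definitions\label{sec:def}}

\subsection{Average control energy of linear systems}
Let $A\in\R^{n\times n}$ be strictly stable. As in the counterexamples of \cite{ols}, the time horizon is infinite. The Gramian of $\dot x=Ax+Bu$ is
\[ W(A,B)=\int_0^\infty e^{At}BB'e^{A't}\,dt . \]
It solves $AW+WA'+BB'=0$. The least energy $\int|u|^2$ that brings the state from the origin to $y$ is $y'W^{-1}y$. Its mean over the unit sphere is
\[ \Ea(A,B)=\frac1n\tr W(A,B)^{-1}, \]
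and its maximum is $\|W(A,B)^{-1}\|$. Both are infinite if $W$ is singular.

\subsection{Actuator selection and set functions}
Let $B_S$ be the matrix with columns $e_i$, $i\in S$, and put $\Ea(S)=\Ea(A,B_S)$. This function is nonincreasing. The actuator selection problem asks for a smallest $S$ for which $\Ea(S)$ is within a given budget. We call $\Ea$ {\em supermodular up to size $k$} if
\[ \Ea(S_1)-\Ea(S_1\cup\{a\})\ge \Ea(S_2)-\Ea(S_2\cup\{a\}) \]
whenever $\emptyset\ne S_1\subset S_2$, $a\notin S_2$ and $|S_2|+1\le k$.

\subsection{Smoothed systems}
Let $A_0$ be any real strictly stable matrix, with time scaled so that $\|A_0\|\le1$. Its stability margin is
\[ \gamma=\frac1{2\|W(A_0,I)\|}\in(0,1]. \]
For symmetric $A_0$ this is the distance from the spectrum to zero. Fix $0<\sigma\le\gamma/8$ and set
\[ A=A_0+\sigma G. \]
In the {\em general model}, $G$ has independent $N(0,1/n)$ entries. In the {\em symmetric model}, $A_0$ and $G$ are symmetric, and $G$ has independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Statements apply to both models unless we say otherwise. For a failure probability $p\in(0,1)$ and $1\le k\le n$, define
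\[ \Lambda_k=\frac{2n}{k\sigma p}. \]

\section{Average Control Energy Is Nearly a Function of Cardinality\label{sec:law}}

\subsection{An estimate for all actuator sets}
For an input matrix $B$, let
\begin{align*}
M_B(z)&=(z-A)(z-A)^*+BB',\\
L_B&=\sup_{\re z<0}\ \log\frac{|\det(z+A')|^2}{\det M_B(z)},
\end{align*}
and put $L=L_{e_1}$. Letting $z\to-\infty$ shows that $L_B\ge0$.

\begin{theorem}\label{law}
With probability at least $1-p-2e^{-n}$, the matrix $A$ is strictly stable and the following hold for all $k=1,\ldots,n$.
\begin{enumerate}
\item Every set $S$ of size $k$ satisfies
\[ \Ea(S)\le\|W(A,B_S)^{-1}\|\le\Lambda_k^{C}\,e^{L/k}. \]
\item Every $B\in\R^{n\times k}$ with $\|B\|\le1$ satisfies
\[ \Ea(A,B)\ge\Lambda_k^{-C}\,e^{L/k}. \]
\end{enumerate}
\end{theorem}

Both $S$ and $B$ may be chosen after seeing $A$. Thus the worst $k$ variables are nearly as good as the best $k$ input directions. We prove the theorem in the next three subsections and then explain the idea behind the proof.

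\subsection{Deterministic estimates}
Call $A$ {\em tame} if it is strictly stable, $\|A\|\le2$ and $\|W(A,I)\|\le1/\gamma$. In both models $\|G\|\le4$ with probability at least $1-2e^{-n}$ \cite[Theorems II.11 and II.13]{ds}. In that case $P=W(A_0,I)$ satisfies $AP+PA'\preceq-I/2$, so $A$ is tame.

For tame $A$, the Lyapunov equation for $W(A,I)$ shows that all eigenvalues have real part at most $-\gamma/2$, and that $\|(i\omega-A)^{-1}\|\le2/\gamma$ for real $\omega$. If $W=W(A,B)$ is invertible and $X=W^{-1}$, then
\begin{equation}\label{ric}
\begin{gathered}
XA+A'X+XBB'X=0,\\ A+BB'X=-WA'W^{-1}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lower}
If $A$ is tame and $B\in\R^{n\times k}$ has $\|B\|\le1$, then
\[ \frac{\gamma n}{5k}-\frac14\le\frac{L_B}k\le\log\Big(1+\frac{4n}k\,\Ea(A,B)\Big). \]
\end{lemma}

\begin{proof}
At $z=-4$, each eigenvalue $\lambda$ of $A$ satisfies $|z+\lambda|^2/|z-\lambda|^2\ge1+2\gamma/9\ge e^{\gamma/5}$. At the same point $\det M_B\le(5/4)^k|\det(z-A)|^2$. This proves the first inequality.

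For the second we may assume $W$ is invertible. By Eq.~(\ref{ric}), $\det(z+A')$ is the determinant of the product of $[\,z-A,\ B\,]$ and $[\,I,\ -XB\,]'$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[ |\det(z+A')|^2\le\det M_B(z)\,\det(I+B'X^2B). \]
Also $\tr(B'X^2B)=-2\tr(AX)\le4\tr X$. Now apply the arithmetic-geometric mean inequality to the last determinant, which has order $k$.
\end{proof}

Fix $S$ with $1\le k=|S|<n$. Until the end of Lemma \ref{key} we write $B=B_S$, $J=B_{S^c}'$, $\Lambda=\Lambda_k$, and
\begin{gather*}
A_1=JAJ',\quad A_2=JAB,\quad F(z)=J(z-A),\\
K(z)=\ker F(z),\quad \delta_S=\min\{1,\inf_{z\in\CC}s_{\min}(F(z))\}.
\end{gather*}
The number $\delta_S$ is a version of the distance to uncontrollability \cite{eising}. When it is positive, $X$ exists and $K(z)\subset\CC^n$ has dimension $k$. We then put $|v|_X=(v^*Xv)^{1/2}$ and
\[ h(z)=\max\{|v|_X: v\in K(z),\ |v|=1\}. \]

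\begin{lemma}\label{frame}
Let $A$ be tame and $0<\delta\le\delta_S$.
\begin{enumerate}
\item $M_B(z)\succeq(\delta/7)^2I$ for all $z$.
\item For $|z|\le4$, some unit $v\in K(z)$ has $|Jv|\ge\delta/7$, and every $v\in K(z)$ has $\dist(\bar v,K(z))\ge|\im z|\,|Jv|/3$. This part needs only $\|JA\|\le2$ in place of tameness.
\item If $h\le h_0$ on the disk $|z|\le4$ outside a set of area $c\delta^2$, then $\|X\|^{1/2}\le C\delta^{-2}h_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) This is clear for $|z|>3$. Otherwise let $y$ be a unit vector and $\mu^2=y^*M_B(z)y$. Then $|B'y|\le\mu$ and $\delta|Jy|\le|(Jy)^*F(z)|\le\mu+5\mu$. Hence $1\le7\mu/\delta$.

2) Multiplying $F(\lambda)$ by a left eigenvector of $A_1$ with eigenvalue $\lambda$ shows that $\|A_2\|\ge\delta$. Vectors in $K(z)$ satisfy $A_2B'v=(z-A_1)Jv$. If $B'$ is not injective on $K(z)$, some unit $v$ has $|Jv|=1$. Otherwise choose $v$ so that $B'v$ is a top right singular vector of $A_2$. Then $\delta|B'v|\le6|Jv|$, which gives the first claim. The second follows from $F(z)\bar v=(z-\bar z)J\bar v$ and $\|F(z)\|\le6$.

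3) We differentiate a smooth right inverse, as is done in the corona problem (see \cite{tw}). Fix a smooth cutoff $\chi$ equal to $1$ for $|z|\le3$ and to $0$ for $|z|\ge4$. Let
\[ Y=\chi\,(z-A)^*M_B^{-1}+(1-\chi)(z-A)^{-1}. \]
Since $FY=J$ and $F$ is holomorphic, the columns of $\bar\partial Y(z)$ lie in $K(z)$. We have
\[ \bar\partial\big[(z-A)^*M_B^{-1}\big]=\big[I-(z-A)^*M_B^{-1}(z-A)\big]M_B^{-1}, \]
and the bracket on the right has norm at most one. So $\|\bar\partial Y\|\le C\delta^{-2}$ by part 1. Green's formula gives
\[ \int_{|z|\le4}\bar\partial Y=\frac1{2i}\oint_{|z|=4}(z-A)^{-1}dz=\pi I. \]
Applying this to a top eigenvector of $X$, we obtain $\|X\|^{1/2}\le C\delta^{-2}\int_{|z|\le4}h$. Since $h\le\|X\|^{1/2}$, the exceptional set contributes at most $\|X\|^{1/2}/2$ to the right-hand side when $c$ is small.
\end{proof}

Next we choose a basis of $K(s)$. Define
\[ N(s)=(s-A-BB'X)^{-1}B,\qquad \Phi(s)=B'(s-A-X). \]
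By Eq.~(\ref{ric}), $N$ has no poles in $\re s\le0$. Also $FN=0$ and $\Phi N=I$. For $v\in K(s)$ we have $sv=Av+BB'(s-A)v$. Multiplying by $v^*X$ and using Eq.~(\ref{ric}) yields
\begin{equation}\label{id}
2\re(s)\,|v|_X^2=|(s-A)v|^2-|\Phi(s)v|^2.
\end{equation}
In particular $\|(i\omega-A)N(i\omega)\|=1$. Hence $\|N(s)\|\le2/\gamma$ on the imaginary axis and, by the maximum principle, on $\re s\le0$.

Let $d(z)$ be the geometric mean of the $k$ singular values of $N(z)$. The matrix $T=z-A-BB'X$ has $JT=F(z)$, so Jacobi's complementary minor identity for $TT^*$ gives
\[ d(z)^{2k}=\det\big(B'(TT^*)^{-1}B\big)=\frac{\det(FF^*)}{|\det(z+A')|^2}. \]
For $|z|\le4$, Fischer's inequality gives $\det M_B\le37^k\det(FF^*)$. Therefore
\begin{equation}\label{vol}
d(z)^{-2}\le37\,e^{L_B/k}\qquad(|z|\le4,\ \re z<0).
\end{equation}

The next lemma compares two systems that differ in one suitably chosen row. For $0<\rho<1$, let
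\[ Z_\rho=\{z: |z|\le4,\ \re z\le-\rho,\ |\im z|\ge\rho\}. \]

\begin{lemma}\label{compare}
Let $A,\tilde A$ be tame and controllable from $S$, and mark the objects belonging to $\tilde A$ with a tilde. Let $z\in Z_\rho$, and let $v\in\tilde K(z)$ be a unit vector with $J\re v=\tau g$, where $\tau>0$ and $|g|=1$. If $J(\tilde A-A)=g\xi'$ for some $\xi\in\R^n$, then
\[ |v|_{\tilde X}\,|\xi'N(z)|\le\frac{C}{\gamma\rho^2}. \]
\end{lemma}

\begin{proof}
Put $f(s)=(s-z)(s-\bar z)$ and
\[ y(s)=\tfrac12\big[(s-\bar z)v+(s-z)\bar v\big]. \]
Since $\tilde F(s)v=(s-z)Jv$ and $\tilde F(s)\bar v=(s-\bar z)J\bar v$, we have $\tilde Fy=\tau fg$. Also $\tilde FN=-g\xi'N$. So for every unit $a\in\CC^k$, the vector
\[ x(s)=\frac{\tau f(s)N(s)a+y(s)\,\xi'N(s)a}{(s-1)^2} \]
lies in $\tilde K(s)$.

We have $\tau\le1$ and $|\xi|\le\|\tilde A-A\|\le4$. The bounds on $N$ then give $|(i\omega-\tilde A)x(i\omega)|\le C/\gamma$. By Eq.~(\ref{id}), $|\tilde\Phi x|\le C/\gamma$ on the imaginary axis. The function $\tilde\Phi x$ is bounded and holomorphic in the left half-plane, so this bound also holds at $z$. A second use of Eq.~(\ref{id}) gives $\sqrt{2\rho}\,|x(z)|_{\tilde X}\le C/\gamma$. Finally,
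\[ x(z)=\frac{i\im z}{(z-1)^2}\,\big(\xi'N(z)a\big)\,v, \]
and we maximize over $a$.
\end{proof}

\subsection{Probabilistic estimates}
We begin with three elementary facts. The second uses the random test vector argument of Sankar, Spielman and Teng \cite{sst}.

\begin{lemma}\label{gauss}
\begin{enumerate}
\item Let $\xi$ be a real Gaussian vector with covariance $\nu^2I$ and any mean. Let $Y$ be a complex matrix such that the $r$ largest eigenvalues of $\re(YY^*)$ have product at least $a^{2r}$. Then for any row vector $y$,
\[ \PP(|\xi'Y-y|\le\epsilon)\le\big(C\epsilon/(a\nu\sqrt r)\big)^r. \]
The same holds if the $r$ largest singular values of $Y$ have product at least $a^r$.
\item Let $Y$ be a fixed complex $a\times b$ matrix plus independent real $N(0,\nu^2)$ entries, where $r=b-a+1\ge1$. Then
\[ \PP(s_{\min}(Y)\le\epsilon)\le\big(C\epsilon\sqrt b/(\nu r)\big)^r. \]
\item Let $\theta$ be uniform on the unit sphere of $\R^k$ or $\CC^k$, and let $w_1,w_2,w_3\in\CC^k$ be unit vectors. With probability at least $c^k$, all three $|w_i^*\theta|$ are at least $c$.
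\end{enumerate}
\end{lemma}

\begin{proof}
1) Two points of the event differ by a vector $\eta$ with $\eta'\re(YY^*)\eta\le4\epsilon^2$. So the projection of $\xi$ onto the top $r$ eigenvectors lies in an ellipsoid of volume at most $(C\epsilon/(a\sqrt r))^r$. The density of this projection is at most $\nu^{-r}$. For the last sentence, use $\re(YY^*)\succeq YY^*/2$.

2) Almost surely $Y$ has full rank. Let $Y^+$ be its pseudoinverse and let $g$ be an independent uniform unit vector in $\R^a$. For $t\le1/2$ we have the standard bound $\PP(|g_1|\ge t)\ge ce^{-Cat^2}$. Hence, given $Y$,
\[ |Y^+g|\ge c\sqrt{r/b}\,/s_{\min}(Y) \]
with probability at least $e^{-Cr}$. On the other hand, $1/|Y^+g|=|g'Y\Pi|$, where $\Pi$ projects onto the kernel of $(I-gg')Y$. Given $g$, this projection has rank at least $r$ and is independent of $g'Y$. Apply part 1.

3) Each $|w_i^*\theta|$ dominates the modulus of a real linear functional of norm at least $1/\sqrt2$. These functionals depend on at most three real coordinates, so at some unit vector all three moduli exceed an absolute constant. A cap of small constant radius around that vector has measure at least $c^k$.
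\end{proof}

We will repeatedly use $n\le\binom nk\le\Lambda^k$ and $\Lambda\ge16$.

\begin{lemma}\label{margin}
$\PP(\|A\|\le2,\ \delta_S<\Lambda^{-C})\le\Lambda^{-2k}$.
\end{lemma}

\begin{proof}
Let $\epsilon=\Lambda^{-C}$ with $C$ large. The function $s_{\min}(F(z))$ is $1$-Lipschitz, and it is at least $1$ for $|z|\ge3$ when $\|A\|\le2$.

{\em General model.} If $\delta_S<\epsilon$, then $s_{\min}(F(z))\le3\epsilon$ at some nonreal point $z$ of the grid $\epsilon(\mathbb Z+i\mathbb Z)$ with $|z|\le4$. By Lemma \ref{gauss}(2), this has probability at most $C\epsilon^{-2}(C\epsilon\Lambda)^{k+1}$. That suffices for $k\ge2$.

Suppose $k=1$. By the case $k=2$, after discarding probability $\Lambda^{-3}$ we may assume $\delta_{S\cup\{j\}}\ge\delta$ for all $j\notin S$. Here $\delta$ is a fixed negative power of $\Lambda$, chosen before $\epsilon$. If $s_{\min}(F(z))\le3\epsilon$, then some row of $F(z)$, say the row of variable $j$, is within $3\epsilon\sqrt n$ of the span of the others.

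Condition on those other rows and let $\Pi$ project onto their two-dimensional kernel. By Lemma \ref{frame}(2) for $S\cup\{j\}$, the largest principal angle $\phi$ between this kernel and its conjugate has $\sin\phi\ge\delta|\im z|/21$. The three largest eigenvalues of $\re\Pi=(\Pi+\bar\Pi)/2$ are at least $1/2$, $1/2$ and $(1-\cos\phi)/2$. Lemma \ref{gauss}(1) with $r=3$ therefore bounds the probability by $(Cn\epsilon/\sigma)^3/(\delta|\im z|)$. The sum over $j$ and the grid is at most $C\Lambda^4\delta^{-1}\epsilon\log(1/\epsilon)$, which suffices.

{\em Symmetric model.} Here $FF^*=(\re z-A_1)^2+(\im z)^2I+A_2A_2'$, so only real $z$ matter. We use Theorem 2 of Aizenman, Peled, Schenker, Shamis and Sodin \cite{apsss}. After rescaling, it states that for any symmetric $A_0$, a given interval of length $\ell$ contains at least $j$ eigenvalues of $A_1$ with probability at most $(C\ell n/\sigma)^j/j!$.

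Let $r=\lceil k/2\rceil$. Outside probability $C\epsilon^{-1}(C\epsilon\Lambda)^{r+1}$, no interval of length $2\epsilon$ contains more than $r$ eigenvalues of $A_1$. The matrix $A_2$ is independent of $A_1$. So by Lemma \ref{gauss}(2), outside probability $n^2(C\epsilon\Lambda)^{k/2}$, we have $s_{\min}(O'A_2)\ge\epsilon$ whenever the columns of $O$ are orthonormal eigenvectors for at most $r$ consecutive eigenvalues. The two probabilities add up to at most $\Lambda^{-2k}$.

Now let $y$ be a real unit vector and $\mu=|y'F(z)|$. Write $y=y_1+y_2$, where $y_1$ is the spectral component for eigenvalues within $\epsilon$ of $z$. Then $\epsilon|y_2|\le\mu$ and $\epsilon|y_1|\le\mu+2|y_2|$. Hence $\delta_S\ge\epsilon^2/4$.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{key}
Let $k\ge2$, $0<\rho\le1/\Lambda$, $z\in Z_\rho$ and $t>0$. Let $\Omega$ be the event that $A$ is tame, $\delta_S\ge\rho$ and $h(z)d(z)\ge t$. Then
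\[ \PP(\Omega)\le\big(\rho^{-C}/t\big)^{(k-1)/2}. \]
\end{lemma}

\begin{proof}
We omit the argument $z$. We will draw a random $v\in K$ and associate with it a subspace $\Xi\subset\R^n$ orthogonal to $\re v$ and $\im v$. Put
\[ g=J\re v/|J\re v|,\qquad \xi=\Pi_\Xi A'J'g. \]
Adding $\xi_1\in\Xi$ to $\xi$, with the remaining independent coordinates of $A$ fixed, adds $g\xi_1'$ to $JA$ and keeps $v$ in $K$.

{\em Step 1: the choice of $v$.} We arrange the following property. Given $v$ and the remaining coordinates of $A$, any set of values of $\xi$ has probability at most $\sqrt{3P}$, where $P$ is its measure under a Gaussian on $\Xi$ with covariance $(\sigma^2/n)I$.

In the symmetric model, let $\theta$ be an independent uniform unit vector in $\R^k$, and set
\[ V=B+J'(z-A_1)^{-1}A_2,\quad v=V\theta,\quad \Xi=B\theta^\perp. \]
The columns of $V$ span $K$, with $B'V=I$ and $\|V\|\le3/\rho$. Almost surely $J\re v\ne0$. The vector $v$ depends only on $\theta$, $A_1$ and $A_2\theta$. So $\xi$ is conditionally Gaussian with the stated covariance.

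In the general model, let $v$ be a standard complex Gaussian vector in $K$, and let $\Xi=\{\re v,\im v\}^\perp$. We restrict attention to pairs $(A,v)$ for which $F$ has full rank, $\re v$ and $\im v$ are linearly independent, and $J\re v\ne0$. For continuous $\psi$ with compact support in this open set, we have the Kac--Rice formula (cf.\ \cite{aw})
\begin{multline*}
\mathbb E\int_{Fv=u}\psi(A,v)\,dv\\
=\int_{\CC^n}p_v(u)\,\mathbb E\big[\psi(A,v)\det(FF^*)\mid Fv=u\big]\,dv,
\end{multline*}
where $p_v$ is the density of $Fv$. Indeed, both sides are continuous in $u$, and they agree almost everywhere by the coarea formula.

Take $u=0$. The formula says that, given $v$, the law of $A$ is the Gaussian conditioned on $Fv=0$ and reweighted by $\det(FF^*)$. The conditioning fixes $JA\re v$ and $JA\im v$, and so does not affect $\xi$. Since $\xi$ enters only one row of $F$ in a suitable orthonormal basis, the Cauchy--Binet formula writes the weight as a sum $Q$ of squares of real affine functions of $\xi$. Gaussian fourth moments and Minkowski's inequality give $\mathbb EQ^2\le3(\mathbb EQ)^2$. The property now follows from the Cauchy--Schwarz inequality.

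{\em Step 2: bad pairs are common on $\Omega$.} For a small constant $c$, call $(A,v)$ {\em bad} if $A$ is tame, $\delta_S\ge\rho$, and
\begin{itemize}
\item[(a)] $|v|_X\,d\ge c\rho t|v|$;
\item[(b)] the $k-1$ largest singular values of $\Pi_\Xi N$ have product at least $(c\rho^2d)^{k-1}$.
\end{itemize}
We claim that for $A\in\Omega$ the pair is bad with conditional probability at least $c^k$.

In the general model, choose unit vectors $w_1,w_2,w_3\in K$ such that $w_1$ maximizes $|w|_X$, $w_2$ is the last left singular vector of $N$, and $w_3$ maximizes $|Jw|$. Normalize $|v|=1$ and suppose that all $|w_i^*v|\ge c$, as in Lemma \ref{gauss}(3). Then $|v|_X\ge ch$, which gives (a). The top $k-1$ left singular vectors of $N$ span $K\cap w_2^\perp$, and their singular values have product at least $d^{k-1}$. Projecting this space along $v$ and $\bar v$ multiplies volumes by
\[ \frac{|w_2^*v|\,\dist(\bar v,K)}{|v\wedge\bar v|}\ge c\rho^2, \]
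where we used Lemma \ref{frame}(2). This gives (b). That lemma also shows that the restrictions made in Step 1 hold for almost every $v$.

In the symmetric model, every unit vector of $K$ equals $Va$ with $|a|\le1$. Splitting $a$ into real and imaginary parts shows that the real quadratic form $\theta\mapsto|V\theta|_X^2$ has an eigenvalue at least $h^2/2$. Let $w_1$ be a corresponding eigenvector, and let $w_2$ be the last left singular vector of $B'N$. If $|w_1^*\theta|\ge c$, then (a) holds. Since $N=VB'N$, the singular values of $B'N$ are at least $\rho/3$ times those of $N$. Projecting $w_2^\perp$ along $\theta$ multiplies volumes by $|w_2^*\theta|$. So (b) holds if $|w_2^*\theta|\ge c$, and Lemma \ref{gauss}(3) proves the claim.

{\em Step 3: bad pairs are rare.} Condition as in Step 1, and suppose that some values of $\xi$ give a bad pair. Among them choose $\xi_0$ whose value $d_0$ of $d$ is at least half the supremum, which is finite because $d\le2/\gamma$. Let $N_0$ be the corresponding matrix $N$. For any bad $\xi$, Lemma \ref{compare} and (a) give
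\[ |(\xi-\xi_0)'N_0|\le\frac{Cd_0}{\gamma\rho^3t}. \]
By (b) for $\xi_0$ and Lemma \ref{gauss}(1), the Gaussian measure of this set is at most
\[ \bigg(\frac{C\sqrt{n/k}}{\sigma\gamma\rho^5t}\bigg)^{k-1}\le\bigg(\frac{C}{\rho^7t}\bigg)^{k-1}. \]
Step 1 converts this into a bound on $\PP(\text{bad})$, and Step 2 gives $\PP(\Omega)\le C^k\,\PP(\text{bad})$.
\end{proof}

\subsection{Putting the estimates together}

\begin{proof}[Proof of Theorem \ref{law}]
Fix $S$ of size $k<n$. Take $\delta=\Lambda_k^{-C}$ as in Lemma \ref{margin}, and $\rho=c\delta^2$ with $c$ small. Let $t=\Lambda_k^C$ with a sufficiently large exponent.

If $k\ge2$, apply Lemma \ref{key}, Fubini's theorem and Markov's inequality. Outside probability $\Lambda_k^{-2k}$, whenever $A$ is tame and $\delta_S\ge\delta$, we have $hd\le t$ on $Z_\rho$ except on a set of area $\rho$. If $k=1$, then $K(z)$ is spanned by $N(z)$, and Eq.~(\ref{id}) gives $hd\le(2\rho)^{-1/2}$ throughout $Z_\rho$.

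On the part of the disk $|z|\le4$ with $\re z\ge\rho$, Eq.~(\ref{id}) gives $h^2\le18/\rho$. What remains of the disk lies in two strips of total area at most $32\rho$. Lemma \ref{frame}(3) and Eq.~(\ref{vol}) now yield
\begin{equation}\label{upper}
\|W(A,B_S)^{-1}\|\le\Lambda_k^C\exp(L_{B_S}/k).
\end{equation}
Summed over all $S$, the failure probabilities here and in Lemma \ref{margin} are at most $2\sum_k\Lambda_k^{-k}\le2\sum_k(p/16)^k\le p$. Assume from now on that $A$ is tame and no failure occurs. By Lemma \ref{frame}(1),
\begin{equation}\label{pbh}
M_{B_S}(z)\succeq\Lambda_{|S|}^{-C}I\quad\text{for all } z \text{ and all } S\ne\emptyset.
\end{equation}
For $|S|=n$, Eq.~(\ref{pbh}) is trivial, and Eq.~(\ref{upper}) holds because Eq.~(\ref{ric}) gives $\|X\|\le4$.

It remains to compare the numbers $L_B$ with $L$. By Eq.~(\ref{pbh}),
\[ \det M_{e_1}\le\det(M_{B_S}+e_1e_1')\le(1+\Lambda_k^C)\det M_{B_S}. \]
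Hence $L_{B_S}\le L+C\log\Lambda_k$, and part 1 follows.

The matrix $M_{B_{\{1,\ldots,j\}}}$ is obtained from $M_{e_1}$ by adding a matrix of rank $j-1$. By Eq.~(\ref{pbh}), the $j$'th smallest eigenvalue of $M_{e_1}$ is therefore at least $\Lambda_j^{-C}$. For $B$ as in part 2,
\[ \frac{\det M_B}{\det M_{e_1}}\le\det(I+B'M_{e_1}^{-1}B)\le\prod_{j=1}^k(1+\Lambda_j^C). \]
Since $\prod_{j\le k}\Lambda_j\le(e\Lambda_k)^k$, we get $L_B\ge L-Ck\log\Lambda_k$. Part 2 follows from Lemma \ref{lower} and the bound $\Ea(A,B)\ge1/\|W(A,I)\|\ge\sigma$.
\end{proof}

\noindent{\bf Remark:} For tame $A$ and $\|B\|\le1$, truncating the Gramian at time $T$ changes it by at most $e^{-\gamma T}/\gamma$ in norm. So Theorem \ref{law} also holds at every finite horizon $T\ge C(L/k+\log\Lambda_k)/\gamma$.

\subsection{Motivation for the proof of Theorem \ref{law}}
The space $K(z)$ consists of the state patterns that the actuators can sustain at complex frequency $z$. By Eq.~(\ref{id}), the cost of reaching these patterns is governed by the singular values of $N(z)$. Their product is an explicit determinant, and moving the actuators barely changes its $k$'th root. So a set of actuators can be much worse than the optimum only if these singular values are very unequal.

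Lemma \ref{compare} shows that such an imbalance is unstable. If one system has a large singular value, then in a neighboring system, obtained by resampling a single row, the prescribed direction $v$ is cheap. The resampled row has to miss $k-1$ singular directions at once for this to fail. That is why the failure probability in Lemma \ref{key} is small enough for a union bound over all $\binom nk$ sets.

\subsection{Consequences for actuator selection}

\begin{corollary}\label{approx}
On the event in the proof of Theorem \ref{law}, the following hold.
\begin{enumerate}
\item Let $E_k$ be the infimum of $\Ea(A,B)$ over $B\in\R^{n\times k}$ with $\|B\|\le1$. Every set $S$ of size $k$ satisfies
\[ \Ea(S)\le\Big(\frac{\log(3+E_k)}{\sigma p}\Big)^CE_k. \]
\item Let $e^b$ be a feasible budget with $b\ge1$, and let $k^*$ be the least size of a set meeting it. Let $j$ be the first index with $\Ea(\{1,\ldots,j\})\le e^b$. If $b>\Delta:=C\log(b/(\sigma p))$, then
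\[ j\le\Big\lceil\frac{b+\Delta}{b-\Delta}\,k^*\Big\rceil. \]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $x=n/k$ and $\ell=\log(3+E_k)$. Lemma \ref{lower} gives $\gamma x/5\le2+\ell+\log x\le5\ell\sqrt x$. So $\Lambda_k\le(\ell/(\sigma p))^C$, and part 1 follows from Theorem \ref{law}.

For $k=k^*$ we have $\ell\le2b$, so Theorem \ref{law} gives $L/k^*\le b+\Delta$. Since $\Lambda_i$ decreases with $i$, it also gives $\log\Ea(\{1,\ldots,i\})\le L/i+\Delta$ for $k^*\le i\le n$. This proves part 2.
\end{proof}

Neither bound involves $n$. The algorithm in part 2 solves at most $n$ Lyapunov equations and never exceeds the budget.

\section{The Threshold for Supermodularity\label{sec:thr}}

\subsection{Supermodularity below the threshold}
We first show that the property asserted in \cite{scl,trpj} holds for smoothed systems with few actuators.

\begin{theorem}\label{pos}
For every $A_0$, with probability at least $1-p-2e^{-n}$, the function $\Ea$ is finite on all nonempty sets and supermodular up to size
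\[ k_0=c\sqrt{\frac{\gamma n}{\log(n/(\sigma p))}}. \]
\end{theorem}

\begin{proof}
Work on the event in the proof of Theorem \ref{law}, which gives finiteness. We may assume $k_0\ge2$. Then $\gamma n$ is large, and Lemma \ref{lower} gives $L\ge\gamma n/6$. For $a\notin S$ and $1\le|S|\le k_0-1$,
\[ \log\frac{\Ea(S)}{\Ea(S\cup\{a\})}\ge\frac{L}{|S|(|S|+1)}-C\log\Lambda_1\ge\log2 \]
if $c$ is small. So each new actuator at least halves the energy. If $S_1$ is a nonempty proper subset of $S_2$, $a\notin S_2$ and $|S_2|+1\le k_0$, then
\[ \Ea(S_1)-\Ea(S_1\cup\{a\})\ge\tfrac12\Ea(S_1)\ge\Ea(S_2). \]
This is stronger than the required inequality.
\end{proof}

\subsection{Non-supermodularity above the threshold}
The halving argument may look wasteful, but the range it gives is optimal up to a factor $O(\sqrt{\log n})$.

\begin{theorem}\label{neg}
There are absolute constants $C,q_0$ with the following property. Fix $q\ge q_0$ and let $\sigma=n^{-q}$. For every large $n$ there is a symmetric $A_0$ with spectrum in $[-4/5,-1/5]$ such that, in the symmetric model, with probability $1-o(1)$ the function $\Ea$ is not supermodular up to size $C\sqrt n$.
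\end{theorem}

The energies in this example are exponentially large in $\sqrt n$, so the noise is far larger than the least eigenvalue of the Gramian. For this reason the theorem does not follow from the counterexamples of \cite{ols} by continuity.

\begin{proof}
{\em Step 1: construction.} Let $\mu_i=-1/4-i/(2n)$ and $D={\rm diag}(\mu_1,\ldots,\mu_n)$. Let $S_0=\{1,\ldots,k\}$ with $k=\lceil C_0\sqrt n\rceil$. Choose $w\notin S_0$ to maximize
\[ \prod_{j\notin S_0,\ j\ne w}\Big|\frac{\mu_w+\mu_j}{\mu_w-\mu_j}\Big|, \]
and call the maximum $Q$. Each factor lies between $2$ and $3n/|w-j|$, so $2^{n-k-1}\le Q\le C^n$. Fix $C_0$ so that $Q^{2/k^2}\le1.1$. The number $H=Q^{2/k}$ exceeds every fixed power of $n$ for large $n$.

Let $m=O(\log n)$ be an integer to be chosen in Step 5. Pick distinct indices $a_1,b_1,\ldots,a_m,b_m$ outside $S_0\cup\{w\}$, and let $R$ be the set of all remaining indices. Let $\Gamma$ be a symmetric matrix whose only nonzero entries, up to symmetry, are the independent $N(0,1/n)$ variables
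\begin{align*}
&\Gamma_{ij}, && i\notin S_0\cup\{w\},\ j\in S_0,\\
&\Gamma_{ia_j}=\Gamma_{ib_j}, && i\in R,\ 1\le j\le m.
\end{align*}
Set $\eta=\sigma^{2/3}$ and $A_0=D+\eta\Gamma$. With overwhelming probability $\|\Gamma\|\le C$, so $A_0$ has the required spectrum. We prove failure with probability $1-o(1)$ over $\Gamma$ and $G$ jointly. A deterministic $A_0$ then exists by Fubini's theorem. Below, ``likely'' means with probability $1-O(1/n)$.

{\em Step 2: reduction to a diagonal system.} Fix a set $S$ consisting of $S_0$ and some of the $a_j,b_j$, and define $A_1,A_2$ as in Section \ref{sec:law}. Write the pair $(A_1,A_2)$ in an orthonormal eigenbasis of $A_1$. Call the eigenvalues $\lambda_i$ and the rows of the input matrix $r_i'$, for $i\notin S$. We claim that, up to $O(1/n)$ in total variation, we may assume
\begin{equation}\label{ideal}
|\lambda_i-\mu_i|\le4\sigma,\qquad (r_i)_j=\eta\Gamma_{ij}+\sigma G_{ij}\quad(j\in S),
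\end{equation}
with the eigenvalues independent of the rows.

To see this, first condition on $\Gamma$. The entries of $D$ are $1/(2n)$ apart and $\Gamma$ has zero diagonal. So the $S^c$ block of $A_0$ is diagonalized by an orthogonal matrix within $\eta n^C$ of $I$, and its eigenvalues are within $\eta^2n^C$ of the $\mu_i$. This rotation preserves the law of $G$. After it, the means of $A_1$ and $A_2$ are within $\eta^2n^C$ of the corresponding blocks of $D$ and $\eta\Gamma$. Replacing the means by those blocks costs at most $n^C\eta^2/\sigma$ in total variation, and makes $A_1$ independent of $\Gamma$.

Next condition also on $A_1$, which is likely diagonalized by an orthogonal matrix within $\sigma n^C$ of $I$. This rotation preserves the law of the noise in $A_2$ and moves its mean by at most $\eta\sigma n^C$. Undoing the shift costs at most $\eta n^C$. Both costs are $O(1/n)$ when $q_0$ is large, which proves the claim.

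Let $\mathcal E_i$ be the least energy with which the diagonal system reaches $e_i$. For an input $u$ on $(-\infty,0]$, the transform $\hat u(\zeta)=\int_0^\infty e^{\zeta t}u(-t)\,dt$ ranges over the Hardy space $\mathcal H^2$ of the left half-plane, which we norm by $\|u\|_{L^2}$. The $i$'th coordinate of the final state is $r_i'\hat u(\lambda_i)$. When $\|G\|\le4$,
\begin{equation}\label{equiv}
c\sum_i\mathcal E_i\le n\,\Ea(S)\le Cn+C\sum_i\mathcal E_i.
\end{equation}
For the lower bound, the trajectory $x_S$ of the full system is an input for $(A_1,A_2)$, and $\|x_S\|_{L^2}\le C\|u\|_{L^2}$. For the upper bound, multiply the transform of the optimal input for $e_i$ by $(1-\lambda_i)/(1-\zeta)$. The result still reaches $e_i$ and vanishes at the final time. It and its derivative have norm at most $C\sqrt{\mathcal E_i}$. So the full system can realize it as $x_S$ with energy $C\mathcal E_i$. The coordinates in $S$ contribute $\tr(B_S'XB_S)=-2\tr A\le Cn$.

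We also use the classical Blaschke--Potapov factorization \cite{bgr}. For an index set $\mathcal I$ with nonzero rows, the functions $\hat u\in\mathcal H^2$ with $r_j'\hat u(\lambda_j)=0$ for all $j\in\mathcal I$ form the space $\Theta_{\mathcal I}\mathcal H^2$. Here $\Theta_{\mathcal I}$ is a product of factors $I-P_j+P_j(\zeta-\lambda_j)/(\zeta+\lambda_j)$, where the $P_j$ are orthogonal projections of rank one. It is unitary on the imaginary axis, and
\begin{equation}\label{det}
|\det\Theta_{\mathcal I}(\zeta)|=\prod_{j\in\mathcal I}\Big|\frac{\zeta-\lambda_j}{\zeta+\lambda_j}\Big|.
\end{equation}
The values at $\lambda_i$ of the unit ball of $\mathcal H^2$ fill a ball of radius $(2|\lambda_i|)^{-1/2}$. Hence, for $i\notin\mathcal I$,
\begin{equation}\label{mode}
\mathcal E_i\ge\frac{2|\lambda_i|}{|r_i'\Theta_{\mathcal I}(\lambda_i)|^2},
\end{equation}
with equality when $\mathcal I$ contains all other modes. At $\zeta=\lambda_i$, replacing all $\lambda$'s by $\mu$'s changes the product in Eq.~(\ref{det}) by at most a constant factor.

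{\em Step 3: upper bounds.} Use only the $k$ inputs in $S_0$, and let $\mathcal I$ contain all modes but $i$. By Eq.~(\ref{det}) and the choice of $w$, we have $\|\Theta_{\mathcal I}(\lambda_i)\|\ge cQ^{-1/k}$. The $S_0$ part of $r_i$ is an isotropic Gaussian independent of $\Theta_{\mathcal I}$. Its coordinates have variance at least $\eta^2/n$ for $i\ne w$, and $\sigma^2/n$ for $i=w$. So it is likely that
\[ \mathcal E_i\le n^C\eta^{-2}H\ \text{ for all } i\ne w,\qquad \mathcal E_w\le n^C\sigma^{-2}H. \]

For $S=S_0\cup\{a_j,b_j\}$ we can do better. The unit energy input $\hat u=(e_{a_j}-e_{b_j})/(1-\zeta)$ reaches the state with coordinates
\[ y_i=\sigma(G_{ia_j}-G_{ib_j})/(1-\lambda_i), \]
because the contributions of $\Gamma$ cancel. It is likely that $|y_w|\ge\sigma n^{-2}$ and all $|y_i|\le\sigma$. Subtracting the coordinates other than $w$ and rescaling gives
\[ \sqrt{\mathcal E_w}\le n^2\Big(\sigma^{-1}+\sum_{i\ne w}\sqrt{\mathcal E_i}\Big). \]
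Since $\sigma^{-2}\le H$ for large $n$, Eq.~(\ref{equiv}) shows that each of the following bounds is likely:
\begin{equation}\label{ub}
\begin{aligned}
\Ea(S_0)&\le n^{C_1}\sigma^{-2}H,\\
\Ea(S_0\cup\{a_j,b_j\})&\le n^{C_1}\eta^{-2}H.
\end{aligned}
\end{equation}

{\em Step 4: a lower bound.} Call $U$ a {\em transversal} if it consists of one index from each pair $\{a_j,b_j\}$. Let $S=S_0\cup U$, $z=\lambda_w$ and $\Theta=\Theta_R$. Condition on the eigenvalues, which fixes $\kappa=|\det\Theta(z)|^{1/(k+m)}$. The rows $r_i$, $i\in R$, are independent isotropic Gaussians. We show that $\|\Theta(z)\|\le n^C\kappa$ is likely, by a simpler form of the argument of Lemma \ref{compare}.

Let $\alpha$ be the maximum of $|e_2'\hat u(z)|$ over the unit ball of $\Theta\mathcal H^2$. Let $\beta$ be the least norm of $\hat u\in\Theta\mathcal H^2$ with $\hat u(z)=e_1$. Up to constant factors, $\alpha=|e_2'\Theta(z)|$ and $\beta=|\Theta(z)^{-1}e_1|$. By rotation invariance it is likely that
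\[ \alpha\ge cn^{-2}\|\Theta(z)\|,\qquad \beta\ge cn^{-2}\|\Theta(z)^{-1}\|\ge cn^{-2}/\kappa. \]
Put $\epsilon=n^{-3}$ and consider the modified rows
\[ \tilde r_i'=r_i'\Big(I+\frac{\epsilon\,e_1e_2'}{z-\lambda_i}\Big),\qquad i\in R. \]
Given the first column, this only shifts the mean of the second. Since $|z-\lambda_i|\ge1/(4n)$, the two laws differ by $O(1/n)$ in total variation. So the modified value $\tilde\beta$ is also likely to be at least $cn^{-2}/\kappa$.

If $\hat u\in\Theta\mathcal H^2$, then the function
\[ \frac{(z-\zeta)I-\epsilon\,e_1e_2'}{1-\zeta}\,\hat u(\zeta) \]
satisfies the modified constraints, because $(e_1e_2')^2=0$. Its norm is at most $2\|\hat u\|$, and its value at $z$ is $-\epsilon\,e_1e_2'\hat u(z)/(1-z)$. Hence $\alpha\tilde\beta\le4/\epsilon$, and it is likely that $\|\Theta(z)\|\le Cn^7\kappa$.

By Eq.~(\ref{det}) and the choice of $C_0$, for large $n$,
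\[ \kappa^{-2}\ge c\big(Q\,(3n)^{-2m}\big)^{2/(k+m)}\ge c\,(1.1)^{-m}H. \]
It is also likely that $|r_w|\le\sigma$. So Eqs.~(\ref{equiv}) and (\ref{mode}) show that, for each fixed transversal, it is likely that
\begin{equation}\label{lb}
\Ea(S_0\cup U)\ge n^{-C_1}(1.1)^{-m}\sigma^{-2}H.
\end{equation}
We may use the same constant $C_1$ in Eqs.~(\ref{ub}) and (\ref{lb}). For large $n$ it depends on neither $q$ nor $m$.

{\em Step 5: the contradiction.} Take $m=\lceil4C_1\log n\rceil$ and $q_0\ge4C_1$. By a union bound and Markov's inequality, with probability $1-o(1)$, Eq.~(\ref{ub}) holds for all $j$ and Eq.~(\ref{lb}) holds for at least half of the transversals.

Suppose $\Ea$ is supermodular up to size $k+m+1$. Let $S$ consist of $S_0$ and one index from each of the first $j-1$ pairs. Supermodularity and monotonicity give
\begin{multline*}
\Ea(S\cup\{a_j\})+\Ea(S\cup\{b_j\})\\ \le\Ea(S)+\Ea(S_0\cup\{a_j,b_j\}).
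\end{multline*}
Iterating over $j$ and using Eq.~(\ref{ub}), the mean of $\Ea(S_0\cup U)$ over all transversals is at most
\[ n^{C_1}\big(2^{-m}+\sigma^{2/3}\big)\sigma^{-2}H. \]
By Eq.~(\ref{lb}), the same mean is at least $\frac12n^{-C_1}(1.1)^{-m}\sigma^{-2}H$. With our choices of $m$ and $q$, these bounds are incompatible for large $n$.
\end{proof}

\noindent{\bf Remark:} In this example the mode $w$ is reached only through the noise. An input at $a_j$ or at $b_j$ alone hardly helps, because it disturbs the other modes far more than it moves $w$. Used together, the two inputs cancel each other's strong couplings, and what remains moves $w$ about as much as any other mode. The example also shows that a power of $1/\sigma$ cannot be removed from Theorem \ref{law}.

\section{Conclusion\label{sec:concl}}

After a polynomially small Gaussian perturbation, average control energy has diminishing returns up to about $\sqrt n$ actuators, and in general no further. At every size, the number of actuators determines the energy up to a polynomial factor. Hence any superpolynomial advantage of one placement over another of the same size is destroyed by such a perturbation.

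Some questions remain. There is a gap of $\sqrt{\log n}$ between Theorems \ref{pos} and \ref{neg}. The latter is proved only for symmetric noise of small polynomial size, and the threshold may be larger for noise of constant size. Our perturbation also acts on all entries of the matrix. If only the existing links of a sparse network are perturbed, the positions of the actuators still matter, and we do not know what replaces Theorem \ref{law}.

\end{document}
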